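\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mv}[1]{\textbf{\textit{mv-#1}}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\asc}{\operatorname{asc}}

\title{The Cost of Eliminating Possibility\\ from Many-Valued Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karniel and Kaminski showed that, over a finite chain of truth values, exactly one negation makes necessity and possibility De Morgan duals. We study how much formulas must grow when possibility is eliminated without this negation. Namely, we take at least three truth values and any finite set of connectives containing minimum and maximum, and we allow the translation to use any connectives that do not define the negation with a single occurrence of its argument, even with the help of constants. For the many-valued counterparts of K, D, T, and K4 we prove a dichotomy with a decidable criterion: either every such translation is exponential, or formulas of size $s$ have translations of size $s^{O(\log s)}$. The latter bound cannot be improved in general. The exponential case includes Post's functionally complete logics. It also includes the finite-valued G\"odel logics with constants and the Baaz projection, for which we show that the known definition of possibility has the optimal rate of growth.
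\end{abstract}

\section{Introduction}
\label{s: introduction}

In the two-valued modal logic K, possibility comes for free. The formula $\Diamond\varphi$ abbreviates $\neg\Box\neg\varphi$, and expanding all abbreviations multiplies the size of a formula by at most a constant.

In the logic \mv{K} of Karniel and Kaminski~\cite{KK}, the truth values form a chain $1<2<\cdots<n$, the propositional connectives are arbitrary, and both modalities are primitive. It is proved in~\cite[Section~6]{KK} that the De Morgan laws for $\Box$ and $\Diamond$ hold for only one unary connective,
\begin{equation}
\label{eq: neg}
\neg x=n+1-x
\end{equation}
This does not exclude other definitions of $\Diamond$. For instance, $\neg$ is not definable in $n$-valued G\"odel logic with constants, $n\geq3$, and yet there
\begin{equation}
\label{eq: godel}
\Diamond\varphi\equiv\bigwedge_{c=1}^{n-1}\bigl(\Box(\varphi\supset c)\supset c\bigr)
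\end{equation}
Also, every functionally complete set of connectives defines $\neg$ by some formula. However, such definitions may copy $\varphi$, and then their nested use leads to exponential growth.

In this paper we ask whether any translation, not necessarily a compositional one, can avoid this growth. Call a set of connectives \emph{negation-free} if, even with constants, it does not define $\neg$ by a formula in which the argument occurs once. The answer depends on whether the source language has an \emph{amplifier}: a propositional formula that reads its input once and, for suitable values of its parameters, turns any two adjacent truth values into the two extreme ones. Let $n\geq3$, let $\C$ be a finite set of connectives containing minimum and maximum, and let the logic be \mv{K}, \mv{D}, \mv{T}, or \mv{K4}. We prove the following.
\begin{itemize}
\item If $\C$ has an amplifier, then eliminating $\Diamond$ requires exponential size in \emph{every} negation-free language. Thus, if $\C$ also contains the constants, the De Morgan definition is the only source of efficient elimination within $\C$: the cost is linear if $\neg$ can be defined with one occurrence of its argument, and at least exponential otherwise.
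\item If $\C$ has no amplifier, then finitely many auxiliary connectives, which keep a negation-free set negation-free, permit elimination in size $s^{O(\log s)}$. For some $\C$ this is optimal.
\item In G\"odel logic with constants and the Baaz projection, $m$ occurrences of $\Diamond$ in a formula of size $O(m)$ may force size $(n-1)^m$. Thus, the factor $n-1$ in~\eqref{eq: godel} cannot be reduced.
\end{itemize}

Earlier work on the two modalities in many-valued logic concerns definability. In~\cite{Bou}, the modal logics of finite residuated lattices are developed for $\Box$, and the involutive case is singled out as the one in which $\Diamond$ can be added without difficulty. Definitions of the form~\eqref{eq: godel} are known for finite residuated lattices with constants, see~\cite{Vidal}. For infinite-valued G\"odel logics in which the modalities are not interdefinable, see~\cite{Bilkova}.

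The closest work on formula size is two-valued. In~\cite{BKS}, Berkholz, Kuske, and Schwarz prove that the complete Boolean bases form two exponentially separated succinctness classes in K and T, and one class in S5. Their upper bounds rest on definitions in which a chosen argument occurs once. In~\cite{Pfau}, Pfau extends the separation to preordered and to reflexive symmetric models. See~\cite{Fragments} for a survey. Our question has no counterpart there, because no complete Boolean basis is negation-free. To the best of our knowledge, no lower bound on the cost of eliminating $\Diamond$ was known for a finite-valued logic in which it is definable.

Our lower bounds follow pairs of worlds down the syntax tree, in the manner of the games in~\cite{AI,Pfau}. Our upper bound, like that of~\cite{BKS}, avoids copying one chosen argument of each connective. The new ingredients are a configuration of worlds from which negation can be extracted, and the use of approximate truth values to negate a formula without copying it.

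The plan of the paper is as follows. Section~\ref{s: logic} contains the definitions and the statement of the dichotomy. Its two parts are proved in Sections~\ref{s: lower} and~\ref{s: upper}. In Section~\ref{s: optimal} we obtain the matching bounds for G\"odel and {\L}ukasiewicz connectives. Finally, in Section~\ref{s: s5} we show that the exponential lower bound fails in \mv{S5}. We do not know whether our lower bounds hold in the two remaining logics of~\cite{KK}, \mv{S4} and \mv{B}.

\section{Elimination of possibility}
\label{s: logic}

Throughout, $n\geq3$ is fixed and $\bV=\{1,\ldots,n\}$ is the set of truth values. We write $[x,y]$ for $\{z\in\bV:x\leq z\leq y\}$. A \emph{connective} is a function $\ast:\bV^\ell\to\bV$, and the connectives with $\ell=0$ are the \emph{constants}. Minimum and maximum are denoted by $\wedge$ and $\vee$.

For a set of connectives $\C$, the \emph{$\C$-formulas} are built from variables by means of $\C$, $\Box$, and $\Diamond$. The \emph{size} $|\varphi|$ of $\varphi$ is the number of nodes of its syntax tree. The constants hidden in asymptotic notation may depend on $n$ and $\C$.

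We use the semantics of~\cite{KK}. In a Kripke model $M=\langle W,R,I\rangle$, the function $I$ gives each variable a truth value at each world, connectives are evaluated world by world, and
\[
I(u,\Box\varphi)=\min\{I(v,\varphi):uRv\},\qquad
I(u,\Diamond\varphi)=\max\{I(v,\varphi):uRv\}
\]
where $\min\emptyset=n$ and $\max\emptyset=1$. The logics \mv{K}, \mv{D}, \mv{T}, \mv{K4}, and \mv{S5} are those of all, serial, reflexive, transitive, and equivalence relations, respectively. Two formulas are \emph{$\bL$-equivalent} if they have the same value at every world of every model of the logic $\bL$.\footnote{By the soundness and completeness theorems of~\cite{KK}, this means that all sequents $(\varphi,k)\rightarrow(\psi,k)$ are derivable in $\bL$. We use only the semantic definition.}

\begin{definition}
The \emph{cost} $e_{\bL}(\C,\D,s)$ is the least $t$ such that each $\C$-formula of size at most $s$ is $\bL$-equivalent to a $\Diamond$-free $\D$-formula of size at most $t$. If there is no such $t$, the cost is $\infty$.
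\end{definition}

\begin{definition}
A \emph{section} of a connective is a map $\bV\to\bV$ obtained by fixing all its arguments but one. A set of connectives $\D$ is \emph{negation-free} if the map~\eqref{eq: neg} is not a composition of sections of members of $\D$.
\end{definition}

The compositions of sections are exactly the maps defined, with the help of constants, by propositional formulas with one occurrence of a variable. Since $\bV$ is finite, a composition is bijective only if all its factors are. Therefore, adding connectives without bijective sections to a negation-free set leaves it negation-free.

\begin{definition}
An \emph{amplifier} of $\C$ is a $\C$-formula $A(p,\bar q)$ without modalities, in which $p$ occurs exactly once, such that for each $k<n$ there are truth values $\bar c$ with
\[
\{A(k,\bar c),A(k+1,\bar c)\}=\{1,n\}
\]
\end{definition}

For a finite $\C$, both properties are decidable. For the first, we generate a finite monoid. For the second, we may assume that all arguments off the path from the root of $A$ to $p$ are distinct variables. The set of maps $A(\cdot,\bar c)$ is then a product of sets of sections, one set for each argument position on the path, and there are finitely many such products.

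Before stating the dichotomy, we look at three standard sets of connectives.

\begin{example}
\label{e: godel}
Let $\G$ consist of $\wedge$, $\vee$, all constants, G\"odel implication $\supset$, and the Baaz projection $\triangle$, where
\[
x\supset y=\begin{cases}n&\text{if }x\leq y\\ y&\text{otherwise}\end{cases}
\qquad\qquad
\triangle x=\begin{cases}n&\text{if }x=n\\ 1&\text{otherwise}\end{cases}
\]
The only bijective section is the identity, so $\G$ is negation-free. The formula $\triangle(q\supset p)$ is an amplifier, as we see by taking $q=k+1$.

The conjunct of~\eqref{eq: godel} that corresponds to $c$ has the value $c$ if the value of $\Diamond\varphi$ is at most $c$, and the value $n$ otherwise. Hence,~\eqref{eq: godel} holds in every model.
\end{example}

\begin{example}
\label{e: post}
Post's connectives are $\wedge$, $\vee$, and the cyclic shift $\sigma$, where $\sigma(x)=x+1$ for $x<n$ and $\sigma(n)=1$. This set is functionally complete~\cite{Post}. It is negation-free, because its bijective sections are powers of $\sigma$ and, for $n\geq3$, $\neg$ is not such a power.

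An amplifier is obtained by applying to $p$ the maps $x\mapsto\sigma(x\vee q_j)$, $j=1,\ldots,n-1$, in turn. Indeed, with $q_j=1$, the first $n-k$ steps take $\{k,k+1\}$ to $\{1,n\}$. With $q_j=n-1$, each further step takes $\{1,n\}$ to itself.
\end{example}

\begin{example}
\label{e: luk}
Let $\C_0=\{\wedge,\vee,\oplus,\odot\}$, where
\[
x\oplus y=\min(n,x+y-1),\qquad x\odot y=\max(1,x+y-n)
\]
are the {\L}ukasiewicz sum and product. All sections are non-decreasing, so $\C_0$ is negation-free. No section increases the distance between two values, so $\C_0$ has no amplifier.
\end{example}

\begin{theorem}
\label{t: main}
Let $\C$ be a finite set of connectives containing $\wedge$ and $\vee$.
\begin{itemize}
\item[$(i)$] If $\C$ has an amplifier, then there are $\C$-formulas $\varphi_m$ of size $O(m)$ with the following property. For every negation-free set $\D$, finite or not, every $\Diamond$-free $\D$-formula equivalent to $\varphi_m$ in \mv{K}, \mv{D}, \mv{T}, or \mv{K4} has size at least $2^m$.
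\item[$(ii)$] If $\C$ has no amplifier, then there is a finite set $\Hc$ of connectives without bijective sections such that every $\C$-formula of size $s$ is \mv{K}-equivalent to a $\Diamond$-free $(\C\cup\Hc)$-formula of size at most $s(10s)^{\log_2s}$.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{c: main}
Let $\C$ be as in Theorem~\ref{t: main} and let $\bL$ be \mv{K}, \mv{D}, \mv{T}, or \mv{K4}.
\begin{itemize}
\item[$(i)$] If $\C$ is negation-free, the following are equivalent:
\begin{itemize}
\item $\C$ has no amplifier;
\item $e_{\bL}(\C,\D,s)\leq s^{O(\log s)}$ for some finite negation-free $\D\supseteq\C$;
\item $e_{\bL}(\C,\D,s)\leq2^{o(s)}$ for some negation-free $\D$.
\end{itemize}
\item[$(ii)$] Let $\C$ contain all constants and have an amplifier. Then $e_{\bL}(\C,\C,s)\geq2^{\Omega(s)}$ if $\C$ is negation-free, and $e_{\bL}(\C,\C,s)=O(s)$ otherwise.
\item[$(iii)$] If $\C$ is $\G$ or the set of Post's connectives, then $e_{\bL}(\C,\C,s)=2^{\Theta(s)}$.
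\end{itemize}
\end{corollary}

\begin{proof}
Part $(i)$ and the lower bounds in $(ii)$ and $(iii)$ follow from the theorem and the examples. For the upper bound in $(ii)$, replace $\Diamond$ with $\neg\Box\neg$ and write $\neg$ as a formula with one occurrence of its argument. For the upper bound in $(iii)$, replace $\Diamond$ with any fixed $\Diamond$-free definition.
\end{proof}

\section{The ladder lemma and the proof of part $(i)$ of Theorem~\ref{t: main}}
\label{s: lower}

We construct a reflexive model and a transitive model with the same worlds. Set aside variables $l_0,r_0,l_1,r_1,\ldots$ and call all other variables \emph{ordinary}. A \emph{world of level $i$} is a triple $u=(i,e,X)$, where $e$ is any valuation of the ordinary variables and $X$, the set of \emph{children} of $u$, is as follows. If $i=0$, then $X$ is empty. Otherwise, $X$ is any finite nonempty set of worlds of level $i-1$.

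At $u$, the ordinary variables are evaluated by $e$. The variables $l_i$ and $r_i$ have the values $n$ and $1$, respectively, on level $i$, and the values $1$ and $n$ on all other levels. The two accessibility relations are defined below.
\begin{itemize}
\item In $M_T$, a world of level $i$ sees its children and all worlds of level $i$.
\item In $M_4$, a world of level $i$ sees its children and all worlds of levels at most $i-2$.
\end{itemize}
The model $M_T$ is reflexive, and hence serial, and $M_4$ is transitive. From now on we fix either of them. In both, the successors of a world other than its children depend only on its level. This has the following consequences.

First, at the worlds of level $i+1$, the formulas
\[
\Box_i\theta=\Box(\theta\vee r_i)\qquad\text{and}\qquad\Diamond_i\theta=\Diamond(\theta\wedge l_i)
\]
compute the minimum and the maximum of $\theta$ over the children.

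Second, call a formula \emph{modalized} if every occurrence of a variable in it is in the scope of a modality. The value of such a formula at $(i,e,X)$ does not depend on $e$.

Third, let $u$ and $u'$ be of the same level, with sets of children $X$ and $X\cup\{v\}$, respectively. Then $I(u',\Box\beta)\leq I(u,\Box\beta)$, and
\begin{equation}
\label{eq: child}
I(u',\Box\beta)\neq I(u,\Box\beta)\quad\text{implies}\quad I(v,\beta)<I(w,\beta)\ \text{ for all }w\in X
\end{equation}

\begin{definition}
Two worlds are \emph{twins} if they have the same positive level and the same valuation $e$. To \emph{relabel} twins is to replace $e$, in both, with another valuation. Twins $(a,b)$ form an \emph{$(x,y)$-pair for $\theta$} if $I(a,\theta)=x$ and $I(b,\theta)=y$. A formula \emph{separates} two worlds if it has different values at them.
\end{definition}

Given $\D$, we denote by $d(a,b)$ the least size of a $\Diamond$-free $\D$-formula separating $a$ and $b$, or $\infty$ if there is none. A \emph{box of depth $j$} in a formula is an occurrence of a subformula $\Box\beta$ that lies in the scope of exactly $j$ other occurrences of $\Box$. Distinct boxes of the same depth are disjoint. We shall repeatedly use two facts.
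\begin{itemize}
\item If a $\Diamond$-free formula separates twins, then so does one of its boxes of depth $0$. This is because twins agree on all variables.
\item A box separates twins if and only if it separates any relabelling of them. This is because a box is modalized.
\end{itemize}

The first lemma merges several pairs into one.

\begin{lemma}
\label{l: merge}
Let $x<y$ and let $(a_j,b_j)$, $j=1,\ldots,r$, $r\geq1$, be $(x,y)$-pairs for $\theta$ on level $i$. There is an $(x,y)$-pair $(a,b)$ for $\Box_{i+1}\Diamond_i\theta$ on level $i+2$ such that every $\Diamond$-free formula separating $(a,b)$ has, for each $j$, a box of depth $2$ separating $(a_j,b_j)$.
\end{lemma}

\begin{proof}
Take pairwise twins $v_0,\ldots,v_r$, where $v_0$ has the children $a_1,\ldots,a_r$ and $v_j$, $j\geq1$, has the children $a_1,\ldots,a_r,b_j$. The value of $\Diamond_i\theta$ is $x$ at $v_0$ and $y$ at the other $v_j$. Let $a$ and $b$ be twins with the children $v_0,\ldots,v_r$ and $v_1,\ldots,v_r$, respectively. They form an $(x,y)$-pair for $\Box_{i+1}\Diamond_i\theta$.

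A $\Diamond$-free formula separating $(a,b)$ has a box $\Box\alpha$ of depth $0$ that separates them. Fix $j\geq1$. By~\eqref{eq: child}, $\alpha$ separates $(v_0,v_j)$, and hence so does a box $\Box\beta$ of depth $0$ in $\alpha$. By~\eqref{eq: child} again, $\beta$ separates $(a_j,b_j)$, and hence so does a box of depth $0$ in $\beta$. The latter box has depth $2$ in the whole formula.
\end{proof}

The second lemma is the place where negation is needed. Its part $(ii)$ will be used in Section~\ref{s: optimal}. Below, $q$ is an ordinary variable.

\begin{lemma}[The ladder lemma]
\label{l: ladder}
Let $\varphi$ be modalized and let $(a,b)$ be a $(1,n)$-pair for $\varphi$ on level $i$. There are pairwise twins $t_1,\ldots,t_n$ on level $i+2$ such that
\[
I\bigl(t_j,\Box_{i+1}\Diamond_i(\varphi\wedge q)\bigr)=j,\qquad j=1,\ldots,n
\]
and the following holds. Let $\Psi$ be a finite list of $\Diamond$-free $\D$-formulas such that each pair $(t_j,t_{j+1})$ is separated by a member of $\Psi$. Let $N$ be the total number of boxes of depth $2$ in the members of $\Psi$ that separate $(a,b)$.
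\begin{itemize}
\item[$(i)$] If $\D$ is negation-free, then $N\geq2$.
\item[$(ii)$] If $\D=\G$, then $N\geq n-1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k=2,\ldots,n$, let $(a_k,b_k)$ be a relabelling of $(a,b)$ in which $q$ has the value $k$. It is a $(1,k)$-pair for $\varphi\wedge q$. Take pairwise twins $u_1,\ldots,u_n$ and pairwise twins $t_1,\ldots,t_n$ such that
\begin{itemize}
\item the children of $u_j$ are $a_2,\ldots,a_n$ and all $b_k$ with $2\leq k\leq j$, and
\item the children of $t_j$ are $u_j,\ldots,u_n$.
\end{itemize}
Then $I(u_j,\Diamond_i(\varphi\wedge q))=j$, and the values at the $t_j$ are as stated.

By the \emph{sequence} of a formula we mean the sequence of its values at $u_1,\ldots,u_n$. The sequence of a variable is constant. The sequence of a box is non-increasing, because the sets of children increase.

Call a box of depth $1$ in a member of $\Psi$ \emph{active} if its sequence is not constant. An active box $\Box\beta$ separates $(u_{k-1},u_k)$ for some $k$. By~\eqref{eq: child}, $\beta$ separates $(a_k,b_k)$. Thus, $\Box\beta$ contains a box of depth $2$ that separates $(a_k,b_k)$, and hence $(a,b)$. It follows that there are at most $N$ active boxes.

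For each $j<n$, some box $\Box\alpha$ of depth $0$ in a member of $\Psi$ separates $(t_j,t_{j+1})$. By~\eqref{eq: child},
\begin{equation}
\label{eq: handles}
I(u_j,\alpha)<I(u_{j'},\alpha)\quad\text{for all }j'>j
\end{equation}
We then say that this occurrence of $\alpha$ \emph{handles} $j$. Since $\alpha$ is built by connectives from variables and boxes of depth $1$, it must contain an active box.

$(i)$ Suppose that $N\leq1$. Then there is exactly one active box $\Box\beta$, and the occurrence $\alpha$ that contains it handles every $j<n$. By~\eqref{eq: handles}, the sequence of $\alpha$ is $1,2,\ldots,n$. All arguments off the path from the root of $\alpha$ to $\Box\beta$ have constant sequences. Therefore, for a composition $g$ of sections of members of $\D$,
\[
g\bigl(I(u_j,\Box\beta)\bigr)=j,\qquad j=1,\ldots,n
\]
In particular, the terms of the sequence of $\Box\beta$ are distinct. This sequence is non-increasing, so it is $n,n-1,\ldots,1$. Thus, $g$ is $\neg$, and $\D$ is not negation-free.

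$(ii)$ Let $\theta$ be a subformula occurrence built by connectives of $\G$ from variables and boxes of depth $1$. Let $N(\theta)$ be the number of active boxes in $\theta$, and let $\asc(\theta)+1$ be the greatest length of a strictly increasing subsequence of its sequence. We show by induction that
\begin{equation}
\label{eq: asc}
\asc(\theta)\leq N(\theta)
\end{equation}
For variables, constants, and boxes, $\asc(\theta)=0$. Applying a non-decreasing map to a sequence does not increase $\asc$, which settles the case of $\triangle$.

Let $\theta$ be $\theta_1\vee\theta_2$, strictly increasing at positions $j_0<\cdots<j_r$. Assign each of $j_1,\ldots,j_r$ to a disjunct attaining the maximum there. Each disjunct is strictly increasing on $j_0$ followed by the positions assigned to it. Hence, $r\leq\asc(\theta_1)+\asc(\theta_2)$. The case of $\wedge$ is dual, with $j_r$ in the role of $j_0$.

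Let $\theta$ be $\theta_1\supset\theta_2$. If $N(\theta_1)=0$, then the sequence of $\theta_1$ is a constant $c$. The map $y\mapsto(c\supset y)$ is non-decreasing, so $\asc(\theta)\leq\asc(\theta_2)$. Let $N(\theta_1)\geq1$. All terms of a strictly increasing subsequence, except possibly the last, are less than $n$, and at their positions $\theta$ agrees with $\theta_2$. Hence, $\asc(\theta)\leq1+\asc(\theta_2)\leq N(\theta)$. This proves~\eqref{eq: asc}.

By~\eqref{eq: handles}, $\alpha$ is strictly increasing on the positions it handles, followed by the position $n$. Thus, it handles at most $\asc(\alpha)\leq N(\alpha)$ positions. Summing over all boxes $\Box\alpha$ of depth $0$ gives $n-1\leq N$.
\end{proof}

\begin{proof}[Proof of part $(i)$ of Theorem~\ref{t: main}]
Let $A(p,\bar q)$ be an amplifier, written in ordinary variables. Put $\varphi_0=\Box_0p$ and, with $i=4m+1$,
\begin{equation}
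\label{eq: phi}
\theta_m=\Box_{i+1}\Diamond_i(\varphi_m\wedge q),\qquad
\varphi_{m+1}=\Box_{i+3}\Diamond_{i+2}A(\theta_m,\bar q)
\end{equation}
These formulas are modalized. Since $p$ occurs once in $A$, the size of $\varphi_m$ is $O(m)$.

We claim that $\varphi_m$ has a $(1,n)$-pair $(a,b)$ on level $4m+1$ with $d(a,b)\geq2^m$. For $m=0$, take twins with one child each, where $p$ has the values $1$ and $n$, respectively.

Given such a pair for $\varphi_m$, let $t_1,\ldots,t_n$ be provided by Lemma~\ref{l: ladder}. For each $j<n$, relabel $(t_j,t_{j+1})$ so that $\bar q$ has values $\bar c$ with $\{A(j,\bar c),A(j+1,\bar c)\}=\{1,n\}$. The values of $\theta_m$ do not change. Thus, taken in the appropriate order, the relabelled worlds form a $(1,n)$-pair for $A(\theta_m,\bar q)$. Lemma~\ref{l: merge} merges these $n-1$ pairs into a $(1,n)$-pair $(a',b')$ for $\varphi_{m+1}$.

Let a $\Diamond$-free $\D$-formula $\psi$ separate $(a',b')$ and let $\Psi$ be the list of its boxes of depth $2$. By Lemma~\ref{l: merge}, each pair $(t_j,t_{j+1})$ is separated by a member of $\Psi$. By Lemma~\ref{l: ladder}$(i)$, two distinct boxes of depth $4$ in $\psi$ separate $(a,b)$. They are disjoint, so $|\psi|\geq2d(a,b)$. This proves the claim.

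A formula equivalent to $\varphi_m$ in \mv{K}, \mv{D}, or \mv{T} separates the pair constructed in $M_T$. A formula equivalent to it in \mv{K4} separates the pair constructed in $M_4$.
\end{proof}

\section{Approximate values and the proof of part $(ii)$ of Theorem~\ref{t: main}}
\label{s: upper}

Assume that $\C$ has no amplifier. The idea is that a value can be negated without any bijective section, provided we are told one of the two extreme values that it does not take. Define
\[
\nu(x,h)=\begin{cases}\neg\min(x,n-1)&\text{if }h=1\\ \neg\max(x,2)&\text{otherwise}\end{cases}
\]
Then
\begin{equation}
\label{eq: hint}
\nu(x,1)=\neg x\ \text{ for }x\in[1,n-1],\qquad \nu(x,2)=\neg x\ \text{ for }x\in[2,n]
\end{equation}
We shall compute the hint $h$ using only $n-1$ truth values.

Let $\Hc$ consist of $\nu$ and all connectives with values in $[1,n-1]$ whose arity is at most the greatest arity in $\C$. No member of $\Hc$ has a bijective section. For $\nu$, this is because a section in $x$ omits $1$ or $n$, and a section in $h$ takes at most two values.

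A \emph{place} is a connective of $\C$ together with one of its argument positions. A \emph{clamp} is a map $x\mapsto(x\vee c)\wedge c'$, where $c,c'\in\bV$. For a finite word $w$ of places we define a set of maps $G_w$. For the empty word $\varepsilon$, the set $G_\varepsilon$ consists of the identity, and
\[
G_{w\pi}=\{f\circ\kappa\circ g: f\in G_w,\ \kappa\text{ is a clamp, and }g\text{ is a section at the place }\pi\}
\]

\begin{definition}
A nonempty interval $B\subseteq\bV$ is \emph{$w$-safe} if no map in $G_w$ takes both values $1$ and $n$ on $B$. The \emph{$w$-blocks} $B^w_1,\ldots,B^w_{r_w}$ are the maximal $w$-safe intervals, listed in the order of their left endpoints.\footnote{Blocks may overlap. They are the blocks of a tolerance of the chain $\bV$, and computing with their indices is an instance of factoring a lattice by a tolerance~\cite{Czedli}.}
\end{definition}

In particular, the $\varepsilon$-blocks are $[1,n-1]$ and $[2,n]$.

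\begin{lemma}
\label{l: blocks}
Let $w$ be a word of places and let $\pi$ be a place.
\begin{itemize}
\item[$(i)$] The $w$-blocks cover $\bV$, both their left and their right endpoints strictly increase, and $r_w\leq n-1$.
\item[$(ii)$] If $B$ is a $w\pi$-block and $g$ is a section at $\pi$, then $g(B)$ is included in a $w$-block.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Singletons are safe, so the blocks cover $\bV$. No block includes another, so both sequences of endpoints strictly increase. Hence $r_w\leq n$, and equality holds only if all blocks are singletons.

Since $\wedge,\vee\in\C$, the set $G_w$ is the set of all maps $A(\cdot,\bar c)$ for a single propositional $\C$-formula $A(p,\bar q)$ with one occurrence of $p$. Namely, we use a fresh variable for each parameter of each section and each clamp. As $A$ is not an amplifier, some interval $[k,k+1]$ is $w$-safe. Thus, not all blocks are singletons.

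$(ii)$ We show that $J=[\min g(B),\max g(B)]$ is $w$-safe. Otherwise, there are $f\in G_w$ and $x<y$ in $J$ with $\{f(x),f(y)\}=\{1,n\}$. The clamp $\kappa(z)=(z\vee x)\wedge y$ takes $\min g(B)$ to $x$ and $\max g(B)$ to $y$. Thus, the map $f\circ\kappa\circ g\in G_{w\pi}$ takes both values $1$ and $n$ on $B$, which is impossible.
\end{proof}

\begin{proof}[Proof of part $(ii)$ of Theorem~\ref{t: main}]
In each subformula whose principal symbol has arguments, choose an argument of greatest size and call it \emph{heavy}. The other arguments are \emph{light}. By simultaneous recursion on a $\C$-formula $\chi$, we define $\Diamond$-free $(\C\cup\Hc)$-formulas $\chi^\star$ and $\eta_w(\chi)$, for all words $w$. At every world $u$ of every model, they will satisfy
\begin{equation}
\label{eq: invariant}
I(u,\chi^\star)=I(u,\chi),\qquad I(u,\eta_w(\chi))\leq r_w,\qquad I(u,\chi)\in B^w_{I(u,\eta_w(\chi))}
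\end{equation}
We use the unary connectives $\mu_w(x)=\min(x,r_w)$ and $\rho_w(x)=\max(r_w+1-x,1)$. By Lemma~\ref{l: blocks}$(i)$, they belong to $\Hc$, and so does every connective below whose values are indices of blocks.

\medskip\noindent$\bullet$
Let $\chi$ be a variable or a constant. Then $\chi^\star$ is $\chi$, and $\eta_w(\chi)$ is $f(\chi)$, where $f(x)$ is the index of a $w$-block containing $x$.

\medskip\noindent$\bullet$
Let $\chi$ be $\ast(\chi_1,\ldots,\chi_\ell)$, let $\chi_j$ be its heavy argument, and let $\pi$ be the place $(\ast,j)$. Put
\[
\chi^\star=\ast(\chi_1^\star,\ldots,\chi_\ell^\star),\qquad
\eta_w(\chi)=f\bigl(\chi_1^\star,\ldots,\chi_{j-1}^\star,\eta_{w\pi}(\chi_j),\chi_{j+1}^\star,\ldots,\chi_\ell^\star\bigr)
\]
Here, for $c_j\leq r_{w\pi}$, the value $f(c_1,\ldots,c_\ell)$ is the index of a $w$-block that includes
\[
\{\ast(c_1,\ldots,c_{j-1},x,c_{j+1},\ldots,c_\ell):x\in B^{w\pi}_{c_j}\}
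\]
Such a block exists by Lemma~\ref{l: blocks}$(ii)$. For $c_j>r_{w\pi}$, the value is $1$. Clearly,~\eqref{eq: invariant} is preserved.

\medskip\noindent$\bullet$
Let $\chi$ be $\Box\theta$ or $\Diamond\theta$. Put
\[
\eta_w(\Box\theta)=\mu_w\Box\eta_w(\theta),\qquad
\eta_w(\Diamond\theta)=\rho_w\Box\rho_w\eta_w(\theta)
\]
At a world with successors, these are the least and the greatest value of $\eta_w(\theta)$ at a successor. The endpoints of the blocks increase with the index. Therefore, if $x_v\in B^w_{c_v}$ for all successors $v$, then $\min_v x_v\in B^w_{\min_v c_v}$ and $\max_v x_v\in B^w_{\max_v c_v}$, as required. At a world without successors, the two formulas have the values $r_w$ and $1$. This is also correct, because $n\in B^w_{r_w}$ and $1\in B^w_1$.

Finally, put $(\Box\theta)^\star=\Box\theta^\star$ and
\[
(\Diamond\theta)^\star=\nu\Bigl(\Box\,\nu\bigl(\theta^\star,\eta_\varepsilon(\theta)\bigr),\ \rho_\varepsilon\eta_\varepsilon(\Diamond\theta)\Bigr)
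\]
By~\eqref{eq: hint}, the inner $\nu$ has the value of $\neg\theta$. So the first argument of the outer $\nu$ has the value of $\Box\neg\theta$, that is, of $\neg\Diamond\theta$. Negation exchanges the two $\varepsilon$-blocks and $\rho_\varepsilon$ exchanges their indices. Hence~\eqref{eq: hint} applies again, and the result is the value of $\Diamond\theta$.

\medskip
It remains to prove $|\varphi^\star|\leq s(10s)^{\log_2s}$, where $s=|\varphi|$. We use induction on $s$, the case $s=1$ being clear. Consider the path that starts at the root of $\varphi$ and always enters the heavy argument. Let $P$ be the number of its nodes and let $\lambda_1,\ldots,\lambda_k$ be the light arguments of these nodes. Then $|\lambda_j|\leq s/2$ and $P+\sum_j|\lambda_j|=s$. Put $\Lambda=\sum_j|\lambda_j^\star|$.

For every $\chi$ on the path and every $w$, we have $|\eta_w(\chi)|\leq3P+\Lambda$. The formula $\varphi^\star$ consists of the formulas $\lambda_j^\star$ and, for each node of the path, at most four symbols and at most two formulas $\eta_\varepsilon(\chi)$. Thus,
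\[
|\varphi^\star|\leq\Lambda+P\bigl(4+2(3P+\Lambda)\bigr)\leq10s(P+\Lambda)
\]
By the induction hypothesis, $|\lambda_j^\star|\leq|\lambda_j|(10s)^{\log_2s-1}$. Therefore $P+\Lambda\leq s(10s)^{\log_2s-1}$, and the bound follows.
\end{proof}

\section{Optimality of the bounds}
\label{s: optimal}

In this section, $\bL$ is any of \mv{K}, \mv{D}, \mv{T}, and \mv{K4}. We first show that the $n-1$ copies in~\eqref{eq: godel} are unavoidable, however the translation treats nested modalities.

\begin{theorem}
\label{t: godel}
Every $\G$-formula of size $s$ in which $\Diamond$ is nested at most $m$ deep is $\bL$-equivalent to a $\Diamond$-free $\G$-formula of size $O((n-1)^ms)$. For every $m\geq1$ there is a $\G$-formula of size $O(m)$, with exactly $m$ occurrences of $\Diamond$, such that every $\bL$-equivalent $\Diamond$-free $\G$-formula has size at least $(n-1)^m$.
\end{theorem}

\begin{proof}
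For the upper bound, apply~\eqref{eq: godel} throughout. Each node is copied at most $(n-1)^m$ times, and each copy contributes a bounded number of symbols.

For the lower bound, take the formulas~\eqref{eq: phi} with the amplifier $\triangle(q\supset p)$. We repeat the proof of Theorem~\ref{t: main}$(i)$, using part $(ii)$ of Lemma~\ref{l: ladder} instead of part $(i)$. This gives a $(1,n)$-pair $(a,b)$ for $\varphi_m$ with $d(a,b)\geq(n-1)^m$.

The formula $\varphi_m$ has $2m$ occurrences of $\Diamond$. Half of them come from the operators $\Diamond_{i+2}$ in~\eqref{eq: phi} and are applied to formulas $\delta=\triangle(\cdots)\wedge l_{i+2}$. In $M_T$ and $M_4$, these take only the values $1$ and $n$. Replacing each such $\Diamond\delta$ with $\Box(\delta\supset1)\supset1$ therefore changes no value in these models. The resulting formula has size $O(m)$, has $m$ occurrences of $\Diamond$, and separates $(a,b)$.
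\end{proof}

Next we show that the bound in Theorem~\ref{t: main}$(ii)$ cannot be made polynomial by any negation-free choice of auxiliary connectives. Let $\C_0$ be as in Example~\ref{e: luk}.

\begin{theorem}
\label{t: quasi}
For every negation-free $\D$, we have $e_{\bL}(\C_0,\D,s)\geq s^{\Omega(\log s)}$.
\end{theorem}

\begin{proof}
We work in $M_T$ or $M_4$, as appropriate for $\bL$. Let $\varphi$ be a modalized $\C_0$-formula with a $(1,n)$-pair $(a,b)$ on level $i$. Put
\[
\theta=\Box_{i+1}\Diamond_i(\varphi\wedge q),\qquad F(\varphi)=\Box_{i+3}\Diamond_{i+2}(\theta\oplus q)
\]

Any $(x,y)$-pair $(c,c')$ for $\varphi$ on level $i$, with $x<y$, can be \emph{lifted} as follows. Relabel it with $q=n$, apply Lemma~\ref{l: merge} with $r=1$, and relabel the result with $q=1$. We obtain an $(x,y)$-pair for $\theta\oplus q$ on level $i+2$. Every box separating the lifted pair contains a box of depth $2$ separating $(c,c')$.

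We now construct two pairs for $F(\varphi)$ on level $i+4$.
\begin{itemize}
\item Apply Lemma~\ref{l: merge} to the lift of $(a,b)$ alone. This gives a $(1,n)$-pair $(a',b')$ with $d(a',b')\geq d(a,b)$.
\item Let $t_1,\ldots,t_n$ be provided by Lemma~\ref{l: ladder}, and relabel each $(t_j,t_{j+1})$ with $q=n-j$. This gives $n-1$ pairs, each of which is an $(n-1,n)$-pair for $\theta\oplus q$. If an $(n-1,n)$-pair $(c,c')$ for $\varphi$ on level $i$ is given, add its lift to them. Merge all these pairs by Lemma~\ref{l: merge} into an $(n-1,n)$-pair $(z,z')$.
\end{itemize}
As in Section~\ref{s: lower}, a $\Diamond$-free $\D$-formula separating $(z,z')$ has two boxes of depth $4$ that separate $(a,b)$. In particular, $d(z,z')\geq d(a,b)$. If $(c,c')$ was given, the formula also has a box of depth $4$ that separates $(c,c')$. At least one of the former two boxes is distinct from the latter. Hence, in this case,
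\[
d(z,z')\geq d(c,c')+d(a,b)
\]

Fix $h\geq1$ and iterate $F$ for $2^h$ steps, raising the level by $4$ each time and passing both pairs to the next step. The resulting formula $\varphi'$ has size $|\varphi|+O(2^h)$. It has an $(n-1,n)$-pair $(z,z')$ with $d(z,z')\geq2^hd(a,b)$. The $\odot$-product of $n-1$ copies of $\varphi'$ is modalized and has the values $1$ and $n$ at $z$ and $z'$. Thus, it can serve as a new $\varphi$, with $(z,z')$ as the new $(a,b)$.

Start with $\Box_0p$ and perform this whole construction $h$ times. Each time, the size changes from $S$ to at most $n(S+O(2^h))$, and $d$ is multiplied by at least $2^h$. The final formula has size $2^{O(h)}$ and a $(1,n)$-pair with $d\geq2^{h^2}$. Taking $h$ to be a small constant multiple of $\log s$ completes the proof.
\end{proof}

\begin{corollary}
There is a finite negation-free set $\C$ such that $e_{\bL}(\C,\C,s)=s^{\Theta(\log s)}$.
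\end{corollary}

\begin{proof}
Let $\C=\C_0\cup\Hc$, where $\Hc$ is the set constructed for $\C_0$ in Section~\ref{s: upper}. It is negation-free, so the lower bound follows from Theorem~\ref{t: quasi}.

No section of $\nu$ or of a member of $\C_0$ increases distances. All other sections have their values in $[1,n-1]$. Thus, a composition of sections takes adjacent values to values at distance at most $n-2$, and $\C$ has no amplifier. The greatest arity in $\C$ is still $2$, so Section~\ref{s: upper} assigns to $\C$ the same set $\Hc\subseteq\C$. This gives the upper bound.
\end{proof}

\section{Elimination of possibility in \mv{S5}}
\label{s: s5}

Theorem~\ref{t: main}$(i)$ does not extend to all the logics of~\cite{KK}. By the following theorem, it fails in \mv{S5} for Post's connectives. The proof adapts the balancing technique of~\cite{Spira}, which was applied to two-valued S5 in~\cite{BKS}.

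\begin{theorem}
Let $\C$ be finite and functionally complete and let $\bL$ be \mv{S5}. Then $e_{\bL}(\C,\C,s)$ is bounded by a polynomial in $s$.
\end{theorem}

\begin{proof}
Temporarily add all constants and the connective $\mathrm{case}(x,y_1,\ldots,y_n)=y_x$. Let $|\varphi|=s>2$ and let $\chi$ be a minimal subformula occurrence of size greater than $s/2$. The arguments of $\chi$ have size at most $s/2$. If $\chi$ is not in the scope of a modality, then $\varphi$ is equivalent to
\[
\mathrm{case}\bigl(\chi,\varphi[1/\chi],\ldots,\varphi[n/\chi]\bigr)
\]
where $[k/\chi]$ denotes replacement of this occurrence with the constant $k$.

Otherwise, let $\heartsuit\theta$, $\heartsuit\in\{\Box,\Diamond\}$, be the innermost modal subformula occurrence such that $\chi$ lies in $\theta$. Its value is constant on each equivalence class of worlds. Therefore, $\varphi$ is \mv{S5}-equivalent to
\[
\mathrm{case}\Bigl(\heartsuit\,\mathrm{case}\bigl(\chi,\theta[1/\chi],\ldots,\theta[n/\chi]\bigr),\ \varphi[1/\heartsuit\theta],\ldots,\varphi[n/\heartsuit\theta]\Bigr)
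\]
All the formulas obtained by replacement have size less than $s/2+1$. Applying the construction recursively to them and to the arguments of $\chi$, we obtain an equivalent formula whose syntax tree has height $O(\log s)$.

Now replace $\Diamond$ with $\neg\Box\neg$, and replace $\neg$, $\mathrm{case}$, and the constants with fixed definitions in $\C$. The height remains $O(\log s)$. Since the arities are bounded, the size is polynomial in $s$.
\end{proof}

\end{document}
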